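# 1 Sharp bound for overfitting under label noise for sets of classifiers of bounded ultrametric rank

Claude

*Autonomous unpublished manuscript*

This paper finds the worst-case distribution of the amount of independent label noise that can be fitted by a set of classifiers of a given ultrametric rank. The statement needs some notation and the definition of this rank.

Let $\mathbb X$ be a set of $L$ objects, split into a training sample $X$ and a test sample $\bar X$. A classifier is identified with the set $a\subseteq\mathbb X$ of objects on which it disagrees with the true labels. Put $n(a,Y)=|a\cap Y|$ and $\nu(a,Y)=n(a,Y)/|Y|$.

In a nonempty set of classifiers $A$, the *protective set* of $a$ is $X_a=\{x\notin a\colon a\cup\{x\}\in A\}$, and $u(a)=|X_a|$ is the *connectivity* of $a$. The classifier $a$ is a *sink* if $u(a)=0$, and a *source* if $a\setminus\{x\}\notin A$ for all $x\in a$. We call $A$ *SC-exact* if $\varnothing$ is its only source, it has only one sink, and it contains the boolean cube $\{a\cup Y\colon Y\subseteq X_a\}$ of each $a\in A$.

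By [1], on such sets the splitting and connectivity bound (SC-bound) is an equality for pessimistic empirical risk minimization (ERM). These conditions do not survive noise. After some labels are flipped, even a chain of nested classifiers has a source at every local minimum of a random walk. We show that an exact formula remains, now as the worst case.

Let $K$ be a field of characteristic zero with an *ultrametric* absolute value, that is, one satisfying $\|f+g\|\le\max(\|f\|,\|g\|)$. The main example is the field $\mathbb Q(t)$ of rational functions with $\|f\|=2^{\deg f}$. The *ultrametric rank* $r(A)$ is the least $d\ge1$ for which some such field has vectors $c_x,w_a\in K^d$ with

$$x\in a\iff\|\langle c_x,w_a\rangle\|>1\qquad\text{for all }x\in\mathbb X,\ a\in A.\tag{1}$$

Multiplying a nonzero error matrix by $t$ shows that $r(A)$ is at most its ordinary rank. It can be much smaller: a chain of any length has $r(A)=1$. Removing classifiers or objects does not increase $r(A)$.

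Suppose that the labels are flipped on a set $N$. On the noisy training sample, $a$ then makes

$$G(a)=|a\cap X\cap N|-|(a\cap X)\setminus N|$$

fewer errors than the true labelling. The *fitted noise* is $M=\max\{0,\max_{a\in A}G(a)\}$. If $\varnothing\in A$, this is the amount by which ERM beats the truth on the training sample.

**Theorem 1** *Let $r(A)\le d$ and fix any training sample $X$. Suppose that labels are flipped independently, each with probability at most $\eta<1/2$, and put $\rho=\eta/(1-\eta)$. Then for every integer $m\ge1$*

$$\mathsf P[M\ge m]\le\rho^m\sum_{j=0}^{d-1}\binom{m+j-1}{j}(1-\rho)^j.\tag{2}$$

*In particular, $\mathsf EM\le d\rho/(1-\rho)$. For all $d,\eta,m$ the right side of (2) is the supremum of the left side under these assumptions, even if $A$ is required to be SC-exact.*

The right side of (2) equals $\mathsf P[\Gamma_1+\dots+\Gamma_d\ge m]$, where the $\Gamma_j$ are independent and $\mathsf P[\Gamma_j=i]=(1-\rho)\rho^i$ for $i\ge0$. Thus, however the errors of the classifiers overlap, $A$ fits no more noise than $d$ infinite chains on disjoint objects.

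Three further results will be proved.

- Theorem 6 bounds the expected test error of ERM under the same noise, when objects enter the training sample independently.
- Theorem 7 bounds the probability of overfitting for equal sample lengths after an *arbitrary* change of labels in a set of rank at most $d$. It covers threshold conjunctions on any data.
- Theorem 9 concerns the narrower class of sets generated by $d$ chains. For these, disjoint chains are the worst case under every i.i.d. noise law.

Exact combinatorial bounds were obtained earlier for particular model families [2, 3] and for one-dimensional thresholds with arbitrary labels [4]. The SC-bound was applied to conjunctions in [5]. Empirical process methods treat our noise model for all VC classes, but only up to constant or logarithmic factors [6, 7]. Talagrand [8] gives a bound of the same type as Theorem 7 for all VC classes and i.i.d. samples, with an unspecified constant. The closest relative of Theorem 9 known to us is the comparison of Gaussian limits of bivariate empirical processes by Adler and Brown [9].

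For a chain, (2) is the gambler's ruin inequality. The general proof is algebraic. Ballot sequences are known to index monomial bases [10], and rings like the one below, with their Hilbert series and degenerations, appear in [11, 12]. We also use Macaulay's method of standard monomials, Harris's inequality [13], and a variant of the compression of Erdős, Ko and Rado [14].

We begin with the property of ultrametric fields on which the argument rests.

**Lemma 2** *Suppose that in each row of a square matrix over $K$ the diagonal entry is nonzero and strictly larger in absolute value than all other entries. Then the matrix is nonsingular.*

**Proof:** In the expansion of the determinant, the diagonal term is strictly larger in absolute value than every other term. By the ultrametric inequality it is also strictly larger than their sum. ■

The next lemma relates the rank to SC-exact sets. Take $d$ sequences $\pi_1,\dots,\pi_d$, each consisting of distinct objects; different sequences may share objects. The set *generated by these $d$ chains* consists of all unions $P_1\cup\dots\cup P_d$, where $P_j$ is a possibly empty prefix of $\pi_j$. If the sequences are pairwise disjoint, this set is called a *$d$-dimensional monotone lattice*. The first claim of the lemma is standard in the theory of convex geometries [15].

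**Lemma 3** *A set $A$ is SC-exact iff it is generated by some number of chains. If it is generated by $d\ge1$ chains, then*

$$\max_{a\in A}u(a)\le r(A)\le d.$$

**Proof:** Let $A$ be SC-exact. Since $\varnothing$ is the only source, each classifier is reached from $\varnothing$ inside $A$ by adding one object at a time. Take two such paths $(a_i)$ and $(b_j)$. We show by induction that $a_i\cup b_j\in A$, which is clear when $i=0$ or $j=0$.

The set $c=a_{i-1}\cup b_{j-1}$ belongs to $A$, and so do $a_i\cup b_{j-1}$ and $a_{i-1}\cup b_j$. Each of the last two adds at most one object to $c$. Hence $a_i\cup b_j$ lies in the boolean cube of $c$. So $A$ is closed under unions, and it is generated by the paths to its members.

Conversely, let $A$ be generated by chains. It is closed under unions, so it contains all its boolean cubes. Given $a\neq\varnothing$, shorten the prefixes one step at a time until their union changes. It loses exactly one object, so $a$ is not a source. Lengthening the prefixes shows in the same way that only the union of all the sequences is a sink.

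To bound the rank, take $K=\mathbb Q(t)$. Put $c_{x,j}=t^{-i}$ if $x$ is the $i$-th entry of $\pi_j$, and $c_{x,j}=0$ if $x$ does not occur in $\pi_j$. For $a=P_1\cup\dots\cup P_d$ put $w_{a,j}=t^{|P_j|+1}$. Then $\langle c_x,w_a\rangle$ is a sum of powers of $t$ without cancellation, and it has positive degree iff $x$ lies in some $P_j$. This gives (1).

Finally, let $X_a=\{x_1,\dots,x_u\}$ and take any representation (1). The matrix with entries $\langle c_{x_i},w_{a\cup\{x_j\}}\rangle$ has absolute values greater than $1$ on the diagonal and at most $1$ elsewhere. By Lemma 2 it has rank $u$, so $u\le r(A)$. ■

Now let $A$ be any set with a representation (1) in dimension $d$. Consider the commutative algebra

$$R=K[y_x\colon x\in\mathbb X]\big/(y_x^2\colon x\in\mathbb X).$$

The monomials $y_S=\prod_{x\in S}y_x$, $S\subseteq\mathbb X$, form a basis of $R$. Let $R_k$ be the span of those with $|S|=k$. Let $J$ be the ideal generated by the $d$ linear forms

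$$D_j=\sum_{x\in\mathbb X}c_{x,j}\,y_x,\qquad j=1,\dots,d.$$

Call $N\subseteq\mathbb X$ *$m$-bad* if $|a\cap N|-|a\setminus N|\ge m$ for some $a\in A$. The following lemma replaces the union bound over classifiers.

**Lemma 4** *For $m\ge1$, the number of $m$-bad sets of size $k$ is at most $\dim(J^m\cap R_k)$.*

**Proof:** To each $m$-bad set $N$ of size $k$ we assign an element $g_N\in J^m\cap R_k$, and we show that these elements are linearly independent.

Choose $a\in A$ with $|a\cap N|-|a\setminus N|\ge m$. Put

$$v_x=\langle c_x,w_a\rangle,\qquad f=\sum_xv_xy_x=\sum_jw_{a,j}D_j\in J,\qquad T=a\,\triangle\,N.$$

Then $|T|=k-|a\cap N|+|a\setminus N|\le k-m$. Define $g_N$ as the component of degree $k$ of

$$y_{N\setminus a}\prod_{x\notin T}(1+v_xy_x).\tag{3}$$

Since $y_x^2=0$, we have $(1+v_xy_x)(1-v_xy_x)=1$, and $\prod_{x\in\mathbb X}(1+v_xy_x)$ equals the finite sum $\sum_if^i/i!$. So (3) equals

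$$h\sum_{i\ge0}\frac{f^i}{i!},\qquad\text{where}\quad h=y_{N\setminus a}\prod_{x\in T}(1-v_xy_x).$$

The element $h$ involves only variables indexed by $T$, so its degree is at most $k-m$. Only terms with $i\ge m$ can therefore contribute to degree $k$. Hence $g_N\in J^m$.

On the other hand, expanding (3) directly gives

$$g_N=\sum_{\substack{S\subseteq\mathbb X\setminus T\\|S|=|a\cap N|}}\Big(\prod_{x\in S}v_x\Big)\,y_{S\cup(N\setminus a)}.$$

The set $\mathbb X\setminus T$ consists of $a\cap N$, where $\|v_x\|>1$, and of objects outside $a$, where $\|v_x\|\le1$. The coefficient of largest absolute value is thus attained only at $S=a\cap N$. It is the coefficient of $y_N$.

Form the matrix whose $(N,N')$ entry is the coefficient of $y_{N'}$ in $g_N$, where $N$ and $N'$ range over the $m$-bad sets of size $k$. By Lemma 2 it is nonsingular, so the $g_N$ are linearly independent. ■

For $\alpha\in\mathbb Z_{\ge0}^d$ write $D^\alpha=\prod_jD_j^{\alpha_j}$ and $|\alpha|=\sum_j\alpha_j$. The space $J^m\cap R_k$ is spanned by the elements $D^\alpha y_S$ with $|\alpha|=m$ and $|S|=k-m$. So there are at most

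$$\binom{m+d-1}{m}\binom{L}{k-m}$$

$m$-bad sets of size $k$. For one chain through all objects and $k\le L/2$, this is exactly the count given by the reflection principle. For $d>1$ we need a finer estimate, which accounts for the relations between the spanning elements.

**Lemma 5** *Let $0<\rho<1$, and let $\Gamma=(\Gamma_1,\dots,\Gamma_d)$ be the vector of independent geometric variables defined after Theorem 1. Then*

$$\sum_k\rho^k\dim(J^m\cap R_k)\le(1+\rho)^L\,\mathsf P\big[|\Gamma|\ge m\big].$$

**Proof:** Consider the elements $D^\alpha y_S$ for all $\alpha$ and $S$. Each is homogeneous of degree $|\alpha|+|S|$, so only finitely many are nonzero. Order the pairs $(\alpha,S)$ by *decreasing* $|\alpha|$, then lexicographically by $\alpha$, then by a fixed order on the sets $S$. Adding the same vector to the exponents of two pairs preserves their order.

Call a pair *standard* if its element is not in the linear span of the elements of earlier pairs. The elements of standard pairs form a basis of $R$. The pairs with $|\alpha|\ge m$ form an initial segment of the order, and their elements span $J^m$. So the standard pairs among them give a basis of $J^m$.

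Let $\Delta_S$ be the set of those $\alpha$ for which $(\alpha,S)$ is standard. If $(\alpha,S)$ is not standard, multiply the relation that shows this by $D_j$. It follows that increasing $\alpha_j$ by one gives a pair that is not standard either. Thus $\Delta_S$ is closed under decreasing coordinates.

Harris's inequality [13] says that, for independent real random variables, a decreasing event and an increasing event are nonpositively correlated. Hence

$$\mathsf P\big[\Gamma\in\Delta_S,\ |\Gamma|\ge m\big]\le\mathsf P[\Gamma\in\Delta_S]\;\mathsf P\big[|\Gamma|\ge m\big].$$

Since $\mathsf P[\Gamma=\alpha]=(1-\rho)^d\rho^{|\alpha|}$, we obtain

$$\sum_k\rho^k\dim(J^m\cap R_k)=\sum_S\sum_{\substack{\alpha\in\Delta_S\\|\alpha|\ge m}}\rho^{|S|+|\alpha|}\le\mathsf P\big[|\Gamma|\ge m\big]\sum_S\sum_{\alpha\in\Delta_S}\rho^{|S|+|\alpha|}.$$

The last double sum is $\sum_k\rho^k\dim R_k=(1+\rho)^L$. ■

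These two lemmas give the main theorem.

**Proof of Theorem 1:** The case $\eta=0$ is trivial. Restricting all classifiers to $X$ does not increase the rank, so we may assume $X=\mathbb X$. Then $M\ge m$ iff $N$ is $m$-bad. Supersets of $m$-bad sets are $m$-bad, so we may also assume that every flip probability equals $\eta$.

A given set of size $k$ now has probability $\rho^k(1+\rho)^{-L}$. Lemmas 4 and 5 give

$$\mathsf P[M\ge m]\le(1+\rho)^{-L}\sum_k\rho^k\dim(J^m\cap R_k)\le\mathsf P\big[|\Gamma|\ge m\big].$$

The last expression is the probability that, in independent trials with success probability $\rho$, at most $d-1$ failures precede the $m$-th success. This is the right side of (2). Summing over $m$ gives the bound on $\mathsf EM$.

For sharpness, take the monotone lattice with $d$ chains of length $n$, let $X=\mathbb X$, and flip each label with probability $\eta$. By Lemma 3 this set is SC-exact and has rank $d$. Here $M$ is the sum of the maxima of $d$ independent $n$-step walks, which go up with probability $\eta$ and down otherwise. An infinite walk of this kind reaches level $i\ge0$ with probability $\rho^i$. So $M$ converges in distribution to $|\Gamma|$ as $n\to\infty$. ■

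Theorem 1 is stated for the training sample. Because it holds for every noise level, it also controls the test error.

**Theorem 6** *Let $r(A)\le d$ and $\varnothing\in A$. Suppose that each object enters $X$ independently with probability $p\in(0,4/5]$, and that, independently of $X$, labels are flipped as in Theorem 1. Let $\hat a\in A$ minimize the number of errors on the noisy training sample, with any rule for ties. Then*

$$\mathsf E\,n(\hat a,\bar X)\le\frac{1-p}{p}\cdot\frac{d}{\big(\sqrt{1-\eta}-\sqrt\eta\,\big)^2}.$$

**Proof:** Assume $\eta>0$; the case $\eta=0$ follows by taking a limit. Put $g=\sqrt{\eta(1-\eta)}-\eta$ and $\kappa=gp/(1-p)$. Then $0<g\le(\sqrt2-1)/2<1/4$, so $0<\kappa<1$.

After $\hat a$ is chosen, mark each test object independently with probability $\kappa$. Let $X'$ consist of $X$ and the marked objects, and let $N'$ consist of $N\cap X$ and the marked objects. Write $\eta_x$ for the flip probability of $x$. Given $X'$, its objects belong to $N'$ independently, with odds

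$$\frac{p\eta_x+(1-p)\kappa}{p(1-\eta_x)}\le\frac{\eta+g}{1-\eta}=\sqrt\rho.$$

By Theorem 1, the fitted noise $M'$ of the pair $(X',N')$ satisfies $\mathsf EM'\le d\sqrt\rho/(1-\sqrt\rho)$.

Since $G(\hat a)\ge0$, the value $M'$ is at least the number of marked objects in $\hat a$. Therefore

$$\kappa\,\mathsf E\,n(\hat a,\bar X)\le\frac{d\sqrt\eta}{\sqrt{1-\eta}-\sqrt\eta}.$$

It remains to divide by $\kappa=\frac p{1-p}\sqrt\eta\,\big(\sqrt{1-\eta}-\sqrt\eta\,\big)$. ■

For $\eta=0$ the bound is $d(1-p)/p$, which is the limiting value for pessimistic ERM on large monotone lattices.

We next drop all assumptions on the noise. Changing the true labels on a set $Y$ replaces each error set $a$ by $a\triangle Y$. The resulting set of classifiers may have many sources.

**Theorem 7** *Let $A=\{a\triangle Y\colon a\in A_0\}$, where $r(A_0)\le d$ and $Y\subseteq\mathbb X$ is arbitrary. Let $L=2\ell$, and let $X$ be a uniformly random subset of size $\ell$. For $\varepsilon>0$ put $\lambda=\varepsilon(\sqrt\ell-1)$. If $\lambda^2>d/2$, then*

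$$\mathsf P\Big[\max_{a\in A}\big(\nu(a,\bar X)-\nu(a,X)\big)\ge\varepsilon\Big]\le\Big(\frac{4e\lambda^2}{d}\Big)^d e^{-\lambda^2}.\tag{4}$$

**Proof:** For $\sigma\in\mathbb R^{\mathbb X}$ define the convex, positively homogeneous function

$$Z(\sigma)=\max_{a\in A}\Big(\sum_{x\in a}\sigma_x-\sum_{x\notin a}\sigma_x\Big).$$

We first show that, for independent uniform signs $\sigma_x$, all $s>0$ and all $\tau\in(0,1/2)$,

$$\mathsf E\,e^{(1-2\tau)sZ(\sigma)}\le\tau^{-d}e^{s^2\ell}.\tag{5}$$

Changing the signs on $Y$ preserves their distribution, so in proving (5) we may assume $A=A_0$. Then $Z\le2M-W$, where $W=\sum_x\sigma_x$ and $M$ is the fitted noise for the training sample $\mathbb X$ and the set $N=\{x\colon\sigma_x=1\}$.

Under the measure with density $e^{-sW}/\cosh^Ls$, objects belong to $N$ independently with odds $e^{-2s}$. For $0\le\theta<2s$, Theorem 1 therefore gives

$$\mathsf E\,e^{\theta M-sW}\le\cosh^Ls\,\Big(\frac{1-e^{-2s}}{1-e^{\theta-2s}}\Big)^d\le e^{s^2\ell}\Big(\frac{2s}{2s-\theta}\Big)^d.$$

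The last step uses $\cosh s\le e^{s^2/2}$ and the fact that $(1-e^{-z})/z$ decreases. Take $\theta=2s(1-2\tau)/(1-\tau)$. Then $2s/(2s-\theta)\le1/\tau$, and

$$(1-2\tau)s(2M-W)=(1-\tau)(\theta M-sW)+\tau sW.$$

Hölder's inequality and $\mathsf Ee^{sW}\le e^{s^2\ell}$ now give (5).

To pass to the random partition, let $\bar\sigma$ equal $1$ on $\bar X$ and $-1$ on $X$. Independently choose $j$ so that $\ell+j$ is binomial with parameters $L$ and $1/2$. If $j>0$, change the signs of $j$ uniformly chosen objects of $X$. If $j<0$, do the same for $|j|$ objects of $\bar X$. The resulting vector $\sigma$ consists of independent uniform signs, and

$$\mathsf E[\sigma\mid X]=c\,\bar\sigma,\qquad c=1-\frac{\mathsf E|j|}{\ell}\ge1-\frac1{\sqrt\ell}.$$

By Jensen's inequality, (5) remains true with $cZ(\bar\sigma)$ in place of $Z(\sigma)$. On the event in (4) we have $Z(\bar\sigma)\ge2\varepsilon\ell$, and hence $cZ(\bar\sigma)\ge2\lambda\sqrt\ell$. Markov's inequality with $s=(1-2\tau)\lambda/\sqrt\ell$ bounds the probability of this event by

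$$\tau^{-d}e^{-(1-2\tau)^2\lambda^2}\le\tau^{-d}e^{4\tau\lambda^2-\lambda^2}.$$

Take $\tau=d/(4\lambda^2)$. ■

The coefficient $1$ in the exponent of (4) cannot be increased: by the normal approximation, a single classifier with $\ell$ errors already requires it. We do not claim that the polynomial factor is optimal.

For sets generated by few chains, the monotone lattice is extremal in a wider sense. Give the objects i.i.d. real weights $\xi_x$, put $\xi(a)=\sum_{x\in a}\xi_x$, and fix any function $\beta\colon\mathbb Z_{\ge0}\to\mathbb R\cup\{+\infty\}$. Define

$$H(A)=\mathsf P\big[\exists a\in A\colon\xi(a)\ge\beta(|a|)\big].$$

For distinct objects $x,y$, let $C_{xy}(a)=(a\setminus\{y\})\cup\{x\}$ if $y\in a$ and $x\notin a$, and let $C_{xy}(a)=a$ otherwise.

**Lemma 8** *For every set of classifiers $A$ we have $H(\{C_{xy}(a)\colon a\in A\})\le H(A)$.*

**Proof:** Exchanging $\xi_x$ and $\xi_y$ preserves the distribution of the weights. So it is enough to compare the two events on a pair $\xi,\xi'$ of weight vectors related by this exchange. Name them so that $\xi_x\ge\xi_y$. For every $a$ we have $|C_{xy}(a)|=|a|$ and

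$$\xi(C_{xy}(a))=\max\{\xi(a),\xi'(a)\},\qquad\xi'(C_{xy}(a))=\min\{\xi(a),\xi'(a)\}.$$

If the event for the new set holds at $\xi'$, then the event for $A$ holds at both vectors. If it holds at $\xi$, then the event for $A$ holds at one of them at least. ■

**Theorem 9** *Let $A$ be generated by $d$ chains, and let $\Lambda$ be the monotone lattice with chains of the same lengths. Then $H(A)\le H(\Lambda)$ for every law of i.i.d. real weights and every function $\beta$.*

**Proof:** Place $\Lambda$ on new objects, with $y_{j,1},y_{j,2},\dots$ forming its $j$-th chain. Process these objects chain by chain, for $j=1,\dots,d$. To process $y_{j,i}$, apply the maps $C_{x\,y_{j,i}}$ with $x$ running through $\pi_j$ in order. In a classifier that contains $y_{j,i}$, this replaces $y_{j,i}$ by the first entry of $\pi_j$ not yet in the classifier, if there is one. Other classifiers are unchanged.

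Let $\Lambda'$ be the resulting set. By Lemma 8, $H(\Lambda')\le H(\Lambda)$. It remains to check that $A\subseteq\Lambda'$.

Take $a=P_1\cup\dots\cup P_d$ and put $q_j=|P_j\setminus(P_1\cup\dots\cup P_{j-1})|$. Start from the member of $\Lambda$ with prefixes of lengths $q_1,\dots,q_d$. By induction on $j$, processing the $j$-th chain replaces its $q_j$ objects by $P_j\setminus(P_1\cup\dots\cup P_{j-1})$. The final result is $a$. ■

For instance, use the sampling of Theorem 6 with a common flip probability. Give weight $1$ to flipped training objects, $-1$ to other training objects and $0$ to test objects. Put $\beta(n)=0$ for $n\ge n_0$ and $\beta(n)=+\infty$ otherwise. Theorem 9 then says that the lattice maximizes the probability that some classifier with at least $n_0$ true errors fits the data at least as well as the truth.

One question is left open. We have not proved that, for SC-exact sets, the rank in Theorem 1 can be replaced by the largest connectivity $\max_au(a)$, which by Lemma 3 is a lower bound for it. Also, the rank of linear classifiers is not bounded by their dimension, because halfplanes can realize all one-element error sets, and these have rank $L$ by Lemma 2.

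We close with two examples.

*Threshold conjunctions.* Consider the rules $\bigwedge_{j=1}^d[f_j(x)\le\theta_j]$ for fixed real features $f_1,\dots,f_d$. Let $\pi_j$ list the objects by decreasing $f_j$. The objects rejected by a rule form a union of prefixes of these sequences, so the family of rejected sets has rank at most $d$. If all true labels are positive, the rejected sets are the error sets, and (2) bounds the gain of the best spurious conjunction.

For arbitrary labels, the error set is the symmetric difference of the rejected set and the negative class. Hence (4) holds for all feature values, all labels and every learning algorithm that returns such a rule. It replaces the factor $|A|$ of the union bound, which can be as large as $(L/d)^d$, by at most $(4e\ell\varepsilon^2/d)^d$. In particular, it bounds the permutation tail of the one-sided two-sample Kolmogorov–Smirnov statistic in $\mathbb R^d$ for samples of equal length.

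*Thresholds with exceptions.* Let $\mathbb X=\{1,\dots,L\}$ with $L\ge d$, and let $A$ consist of all sets $\{1,\dots,n\}\setminus Y$ with $0\le n\le L$ and $|Y|\le d-1$. This set is closed under unions and under deleting the largest object, so it is generated by chains and is SC-exact.

The sets $\mathbb X\setminus Y$ with $|Y|=d-1$ and $L\notin Y$ are pairwise incomparable, and none is a union of smaller members of $A$. So at least $\binom{L-1}{d-1}$ chains are needed. Nevertheless $r(A)=d$. Indeed, $u(\varnothing)=d$, and with $c_x=t^{-x}(1,x,\dots,x^{d-1})$ we can choose $w_a$ so that

$$\langle c_x,w_a\rangle=t^{\,n+1-x}\prod_{y\in Y}(x-y).$$

This has positive degree exactly when $x\le n$ and $x\notin Y$. Thus Theorem 1 applies with $d$ equal to the largest connectivity, although for $d\ge2$ the number of generating chains is unbounded.
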